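# Unbiased estimates from $d$ labels: beating volume sampling on Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are expensive, a $d$-dimensional least squares problem on $n$ points can be approximated by buying $d$ labels and interpolating them. Under volume sampling, the interpolant is unbiased and its expected loss is exactly $d+1$ times the optimum, for every design in general position. This factor is optimal for the worst design. We ask whether it is optimal for a typical one, and show that it is not. For a Gaussian design with $n\ge d^{12}$ and $\ln n=o(d)$, the optimal factor is
$$(1+o(1))\,\frac{3\sqrt3}{8}\sqrt{\frac{d}{\ln(n/d)}}.$$
An exactly unbiased distribution attains it for all label vectors at once, and no biased or adaptive algorithm reading $d$ labels does asymptotically better. For every $n\ge2d$ we obtain an unbiased estimator with factor $O(d^{23/24})$.

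## 1 Introduction

Fix a matrix $X\in\mathbb R^{d\times n}$ with $n>d$ whose columns $x_1,\dots,x_n$ are in general position, so that any $d$ of them form a basis. For labels $y\in\mathbb R^n$, let $w^*$ minimize $L(w)=\|X^\top w-y\|^2$. For a set $S$ of $d$ indices, let $w^*(S)=X_S^{-\top}y_S$ be the interpolant of the labels in $S$. A distribution $P$ on such sets is *unbiased* if $\mathbb E_P[w^*(S)]=w^*$ for all $y$. Its *factor* $\rho(P)$ is the least $\rho$ with
$$\mathbb E_P[L(w^*(S))]\le\rho\,L(w^*)\qquad\text{for all }y.$$

Dereziński and Warmuth [6] proved that volume sampling, $\mathrm{Vol}(S)\propto\det(X_S)^2$, is unbiased and satisfies this with equality for $\rho=d+1$. They also noted that on some design with $d+1$ columns no set does better. Since their formula is an equality, volume sampling gains nothing from a favorable design. Could another distribution gain something and remain unbiased?

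Let $\rho_{\rm unb}(X)$ be the least factor of an unbiased distribution. Let $\rho_{\rm all}(X)$ be the infimum of the factor over all randomized algorithms that read $d$ labels, possibly adaptively, and return any weight vector. Then $\rho_{\rm all}\le\rho_{\rm unb}\le d+1$. For Gaussian designs with $n\ge d^{12}$, we show that both quantities have order $1+\tau$, where
$$\tau=\frac{3\sqrt3}{8}\sqrt{\frac d\ell},\qquad \ell=\ln\frac nd.$$
Both are asymptotic to $\tau$ when $\tau\to\infty$. Only the design is random: the labels may be chosen by an adversary who knows $X$ and $P$.

Finding one well-conditioned submatrix is not enough. Any fixed $S$ has a factor of order at least $n/\|x_i\|^2$, as one sees by corrupting a single label $i\in S$. We need a distribution that controls all label vectors and satisfies the $d(n-d)$ equations of unbiasedness exactly. We first build a distribution with small loss and very small bias. We then cancel the bias by mixing in a reweighted volume sample.

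## 2 Related Work

The unbiasedness of size $d$ volume sampling appears in [3]. The factor $d+1$ of [6] is still the guarantee given for $d$ labels in the recent survey [9], and on the worst design it cannot be improved even by a selector who sees the labels [16]. Smaller factors have been obtained by reading more labels. Factor $1+\epsilon$ is reached with $O(d\log d+d/\epsilon)$ labels by an unbiased estimator [7], and with $O(d/\epsilon)$ labels if bias is allowed [4].

A related task is to minimize $\|X_S^{-1}X\|_F^2$. Volume sampling gives $d(n-d+1)$ [2], which [12] reports as the best known general bound. Our proof shows that the Gaussian minimum is $(1+o(1))n\tau$ when $n\ge d^{12}$ and $\tau\to\infty$.

The closest work on random designs is by Dong and Rudelson [8]. They show that square submatrices of bounded condition number appear when $n$ is exponential in $d$, and not before. Their negative result, like ours, is a union bound. The worst submatrix is studied in [15]. These results concern individual submatrices and give no loss or bias guarantee.

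Our constant comes from the lower tail of the inverse trace of a Wishart matrix. The tilted ensemble we use is studied in [5] in the complex case, and by Coulomb gas methods in [10]. We do not claim the rate in Lemma 5 as new. We prove the form we need by the loop equation method [11]. Comparing a kernel matrix with its integral operator, as in Section 4.3, is also a standard idea [13].

## 3 Exactly unbiased estimators

This section applies to every $X$ in general position. Let $I_S$ be the diagonal projection onto the coordinates in $S$, so that $w^*(S)=(XI_S)^{+\top}y$. For $i\in S$, row $i$ of $(XI_S)^+$ is the *dual vector* $x_i^S$, defined by $\langle x_i^S,x_j\rangle=\delta_{ij}$ for $j\in S$. The other rows vanish. Thus $P$ is unbiased exactly when $\mathbb E_P[(XI_S)^+]=X^+$.

Factors and unbiasedness depend only on the row space of $X$. Write $\Pi=X^+X$ for the projection onto it. We use two known facts.

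* **(F1)** Vol is unbiased, and $\mathbb E_{\rm Vol}[L(w^*(S))]=(d+1)L(w^*)$ for all $y$ [6, Theorems 3 and 5].
* **(F2)** $\mathrm{Vol}(B\subseteq S)=\det\Pi_{BB}$ for every set $B$ [14].

### 3.1 Removing a small bias

**Lemma 1.** *Let $XX^\top=I$ and $\gamma>0$. Call the pair $i,j$ weak if $|\Pi_{ij}|<\gamma\|x_i\|\|x_j\|$, and suppose that*
$$\sum_{j:\ i,j\text{ weak}}\|x_j\|^2\le\tfrac14\qquad\text{for every }i.$$
*Suppose that row $i$ of $\mathbb E_{P_0}[(XI_S)^+]-X^+$ has norm at most $\eta\|x_i\|$ for every $i$. Then some unbiased $P$ satisfies*
$$\rho(P)\le\rho(P_0)+12\,\eta\,d^2(d+1)/\gamma.$$

**Proof** The matrices $\Delta_S=(XI_S)^+-X^+$ lie in $\mathcal V=\{R\in\mathbb R^{n\times d}:XR=0\}$. Put $\bar\Delta=\mathbb E_{P_0}\Delta_S$ and $c_0=6\eta d^2/\gamma$. It suffices to find numbers $|c(S)|\le c_0$ with $\mathbb E_{\rm Vol}[c(S)\Delta_S]=-\bar\Delta$. Indeed, by (F1), the distribution $P\propto P_0+(c_0+c)\mathrm{Vol}$ is then unbiased. Also $P\le P_0+2c_0\mathrm{Vol}$ pointwise, which gives the bound on $\rho(P)$.

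By convex separation, such numbers exist if
$$|\langle R,\bar\Delta\rangle|\le c_0\,\mathbb E_{\rm Vol}|\langle R,\Delta_S\rangle|\qquad\text{for all }R\in\mathcal V.\tag{1}$$
Fix $R$, with rows $r_i$, and write $V$ for the expectation on the right. Differentiate along $X+tR^\top$ at $t=0$. Since $XR=0$, the matrix $XX^\top$ has derivative zero. Hence $\mathrm{Vol}(S)$ has derivative $2\mathrm{Vol}(S)\langle R,\Delta_S\rangle$, and $\Pi_{ij}$ has derivative
$$D_{ij}=\langle r_i,x_j\rangle+\langle x_i,r_j\rangle.$$
The absolute derivatives of all the probabilities $\mathrm{Vol}(S)$ sum to $2V$. Applying (F2) to singletons and pairs gives
$$\sum_i|D_{ii}|\le2dV,\qquad\sum_{i,j}|D_{ii}\Pi_{jj}+\Pi_{ii}D_{jj}-2\Pi_{ij}D_{ij}|\le2d^2V.$$
As $\operatorname{tr}\Pi=d$, it follows that $\sum_{i,j}|\Pi_{ij}D_{ij}|\le3d^2V$.

The identities $XX^\top=I$ and $XR=0$ give $r_i=\sum_jD_{ij}x_j$. Put $N=\sum_i\|x_i\|\|r_i\|$. On weak pairs use $|D_{ij}|\le\|r_i\|\|x_j\|+\|x_i\|\|r_j\|$. Then
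$$N\le\sum_{i,j}\|x_i\|\|x_j\||D_{ij}|\le3d^2V/\gamma+N/2.$$
So $|\langle R,\bar\Delta\rangle|\le\eta N\le c_0V$, which is (1). ∎

### 3.2 Sampling in two stages

For $|B|=k<d$, let $X/B$ be a $(d-k)\times(n-k)$ matrix with row space $\{v_{B^c}:v=X^\top w,\ v_B=0\}$. Its minors $\det(X/B)_J$ are, up to sign, proportional to $\det X_{B\cup J}$, so it is in general position. Let $w_B$ minimize $L$ among the vectors that fit the labels in $B$ exactly.

**Lemma 2.** *Draw a set $B$ of size $k$ with probability $\pi(B)=\det\Pi_{BB}/\binom dk$. Then draw $J$ from a distribution $P_B$ that is unbiased for $X/B$. The distribution of $S=B\cup J$ is unbiased for $X$, and*
$$\mathbb E[L(w^*(S))]\le\sum_B\pi(B)\rho(P_B)L(w_B),\qquad\sum_B\pi(B)L(w_B)=\frac{d+1}{d-k+1}L(w^*).$$

**Proof** Minimizing $L$ over the vectors that fit $B$ is a least squares problem with design $X/B$. Its solution is $w_B$, and its interpolant on $J$ is $w^*(B\cup J)$. This gives the inequality, and also $\mathbb E[w^*(S)\mid B]=w_B$.

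If every $P_B$ is volume sampling, then $S$ is a volume sample, by (F2) and the proportionality of minors. Applying (F1) to both $X$ and $X/B$ gives
$$\sum_B\pi(B)w_B=w^*,\qquad(d-k+1)\sum_B\pi(B)L(w_B)=(d+1)L(w^*).$$
These identities do not involve the choice of $P_B$. ∎

## 4 Linear regression with $d$ labels

**Theorem 3.** *For all $\epsilon,A>0$ there is a constant $C$ with the following property. Let $d\ge C$ and $n\ge d^{12}$, and let the columns of $X$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. Then, with probability at least $1-n^{-A}$,*
$$(1-\epsilon)\tau-C\ \le\ \rho_{\rm all}(X)\ \le\ \rho_{\rm unb}(X)\ \le\ (1+\epsilon)\tau+C.$$

The proof is in Section 4.3. Since only the row space matters, we take $\Sigma=I$. The lower bound starts from a deterministic fact.

**Proposition 4.** *If $n\ge2d$, then $\rho_{\rm all}(X)\ge\min_S\|X_S^{-1}X\|_F^2/n$.*

**Proof** Take $y=X^\top w+\xi$, with independent $w\sim\mathcal N(0,\sigma^2I)$ and $\xi\sim\mathcal N(0,I)$. Then $\mathbb E L(w^*)=n-d$. The event that an algorithm reads the set $S$ is determined by its coins and by $y_S$. So, given everything it has seen, each unread label $y_j$ has variance $1+x_j^\top(X_SX_S^\top+\sigma^{-2}I)^{-1}x_j$. Sum over $j\notin S$ and let $\sigma\to\infty$. Any achievable factor $\rho$ satisfies
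$$\rho\,(n-d)\ge n-2d+\min_S\|X_S^{-1}X\|_F^2.\qquad∎$$

### 4.1 Square matrices with a small inverse

Let $Z$ be a $u\times u$ standard Gaussian matrix, $G=Z^\top Z$ and $m_k=\operatorname{tr}G^{-k}$. For $s>0$, put $N_u(s)=\mathbb E e^{-sm_1/2}$. Let $Q_{u,s}$ be the law with density $e^{-sm_1/2}/N_u(s)$ relative to that of $Z$. Set $a=(27/16)^{1/3}$.

**Lemma 5.** *Let $u,s\to\infty$ with $s=o(u^2)$. Under $Q_{u,s}$, the ratio $m_1/(u^2/s)^{1/3}$ tends to $a$ in $L^1$, and $\mathbb E m_2=O(u/s)$. Moreover,*
$$-\ln N_u(s)=(1+o(1))\tfrac34a(su)^{2/3}.$$

**Proof** Expectations are under $Q_{u,s}$. The eigenvalues of $G$ have density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{-1/2}e^{-\lambda_i/2-s/(2\lambda_i)}.$$
Integration by parts gives
$$\mathbb E[\Lambda_\phi\Psi]=-2\,\mathbb E\sum_i\phi(\lambda_i)\,\partial_{\lambda_i}\Psi,\tag{2}$$
where
$$\Lambda_\phi=\sum_{i,j}\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}+\sum_i\phi'(\lambda_i)+\sum_i\phi(\lambda_i)\Big(\frac s{\lambda_i^2}-\frac1{\lambda_i}-1\Big)$$
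and the quotient means $\phi'(\lambda_i)$ when $i=j$. There are no boundary terms for the rational functions used below. Define
$$g=(su)^{1/3},\qquad t=(s^2/u)^{1/3},\qquad b=g/t=(u^2/s)^{1/3}.$$

*A first bound.* Take $\phi=\lambda/(\lambda+t)$ and $\Psi=1$, and put $r=\mathbb E\sum_i(\lambda_i+t)^{-1}\le\mathbb E m_1$. By (2) and Jensen's inequality,
$$tr^2-r+\frac st(\mathbb E m_1-r)\le u.$$
Thus $r\le b+1/t$ and $\mathbb E m_1-r\le b+1/(4s)$. Since $1/t=\sqrt{b/s}$, we get $\mathbb E m_1\le3b+1/s$, and this holds for every $s>0$.

Without the tilt, each $1/(G^{-1})_{ii}$ is $\chi^2_1$. So $m_1\le4u^3$ with probability at least $1/2$, and $N_u(u^{-3})\ge e^{-2}/2$. Integrating $-\partial_s\ln N_u=\mathbb E m_1/2$ gives, for large $u$ and $s$,
$$-\ln N_u(s)\le3g^2.\tag{3}$$
Consequently $Q_{u,s}(m_1>xb)\le e^{g^2(3-x/2)}$, and every moment of $m_1/b$ is bounded.

*The limit.* Put $\mu_k=t^km_k/g$, so that $\mu_1=m_1/b$ and $\mu_2=sm_2/u$. For $\phi=\lambda^{-k}$ with $k\ge0$, multiplying $\Lambda_\phi$ by $t^{k+1}/g^2$ gives
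$$\Lambda_k=\mu_{k+2}-\sum_{j=1}^k\mu_j\mu_{k+1-j}-\frac{k+1}g\mu_{k+1}-\frac tg\mu_k.$$
Here $g\to\infty$, $t/g\to0$ and $(t/g)\mu_0=1$. For a polynomial $\Psi$ in $\mu_1,\mu_2,\dots$, identity (2) becomes
$$\mathbb E[\Lambda_k\Psi]=\frac2{g^2}\,\mathbb E\sum_{j\ge1}j\,\mu_{j+k+1}\,\partial_{\mu_j}\Psi.$$
Take $\Psi=\mu_{k+2}^p$ and use $\mu_{2k+3}\le g\mu_{k+2}\mu_{k+1}$. This yields $\mathbb E\mu_{k+2}^{p+1}\le\mathbb E[\mu_{k+2}^p\,q(\mu_1,\dots,\mu_{k+1})]$ for a fixed polynomial $q$. By Hölder's inequality and induction on $k$, every $\mu_k$ with $k\geq1$ has bounded moments. Taking $\Psi=\Lambda_k$ now shows $\mathbb E\Lambda_k^2\to0$.

We have $\mu_k=\int x^{k-1}d\sigma$ for a positive measure $\sigma$ on $[0,\infty)$. By Stieltjes' criterion, this property is closed under limits. So any subsequential limit in law of $(\mu_k)_{k\ge1}$ is almost surely such a moment sequence, with
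$$\mu_2=1,\qquad\mu_{k+2}=\sum_{j=1}^k\mu_j\mu_{k+1-j}\quad(k\ge1).$$
For $\Phi(z)=\sum_{k\ge1}\mu_kz^k$, these equations say
$$(1-2z\Phi(z))^2=1-4\mu_1z^2-4z^3.$$
In particular $\Phi$ converges near zero, so $\sigma$ has compact support. Thus $\Phi(z)=\int z(1-zx)^{-1}d\sigma$ is analytic off the positive axis.

The cubic has exactly one positive root, which is simple. Its other roots are zeros of the square of an analytic function, so they coincide. The double root must be the critical point $-2\mu_1/3$, which forces $\mu_1^3=27/16$. With the moment bounds, this proves convergence in $L^1$.

Finally, for fixed small $c>0$, integrate $\mathbb E m_1/2$ from $cs$ to $s$. By dominated convergence, the result is asymptotic to $\frac34a(1-c^{2/3})g^2$. By (3), the remaining term $-\ln N_u(cs)$ lies in $[0,3c^{2/3}g^2]$. Let $c\to0$. ∎

### 4.2 A distribution on well-conditioned bases

Fix $\epsilon\in(0,1/2]$ and put $\delta=10^{-4}\epsilon$. For the rest of Section 4, consider sequences with
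$$d\to\infty,\qquad n\ge d^{12},\qquad T\to\infty,\qquad T\le\sqrt d/2.$$
The number $T$ is the target factor. Set
$$H=\frac{27d^2}{64T^2},\qquad s=\frac{4H}T,\qquad T'=(1+\delta)^2T.$$
Lemma 5 applies with $u=d$. It says that $m_1/T\to1$ under $Q_{d,s}$, and that $N_d(s)=e^{-(3+o(1))H}$.

Let $v_1,\dots,v_d$ be independent uniform unit vectors in $\mathbb R^d$. Write $\Gamma_{ij}$ for the entries of their Gram matrix and $\Gamma^{ij}$ for those of its inverse.

**Lemma 6.** *For large $d$ there is a function $f(v_1,\dots,v_d)\ge0$ with $\mathbb E f=1$, invariant under permutations, individual sign changes and common orthogonal maps, such that:*

*(a) wherever $f>0$, we have $\Gamma^{ii}\le T'$ and $|\Gamma_{ij}|\le2d^{-0.4}$ for $i\ne j$;*

*(b) for $0\le k\le d$,*
$$\mathbb E[f\mid v_1,\dots,v_k]\le F_k:=2\exp\!\big(H(k^2/d^2+6\delta k/d)\big).$$

**Proof** Let $\mathcal E$ be the event that, for all $i\ne j$,
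$$|G_{ii}/d-1|\le\delta,\qquad|d(G^{-1})_{ii}/T-1|\le\delta,\qquad|G_{ij}|\le d^{0.6}.$$
We first show that $Q_{d,s}(\mathcal E)\to1$. The tilted law of $G$ is invariant under orthogonal conjugation. For symmetric $B$ and a Haar orthogonal matrix $O$, the Hanson–Wright inequality and polarization give
$$\max_{i,j}|(O^\top BO)_{ij}-\delta_{ij}\operatorname{tr}B/d|\le d^{-0.95}\|B\|_F$$
with probability $1-o(1)$, uniformly in $B$.

For $B=G^{-1}$, Lemma 5 gives $\operatorname{tr}B/T\to1$ and $\|B\|_F=O_P(Td^{-1/4})$. For $B=G$, identity (2) with $\Psi=1$ and $\phi=\lambda,\lambda^2$ gives
$$\mathbb E\operatorname{tr}G^2=(2d+1)(d^2+s\,\mathbb E m_1)+sd=O(d^3).$$
Also $\operatorname{tr}G/d^2\to1$ in probability: a fixed deviation has untilted probability $e^{-\Omega(d^2)}$, while $1/N_d(s)=e^{o(d^2)}$. Together these prove the claim.

Let $q$ be the density of $Q_{d,s}(\,\cdot\mid\mathcal E)$ relative to the Gaussian law. Obtain $f$ from $q$ by averaging over the lengths of the columns $z_1,\dots,z_d$. The invariances and (a) follow from the definition of $\mathcal E$. It remains to prove (b), and it is enough to do so for $q$.

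Put $x=k/d$. The lower right $(d-k)\times(d-k)$ block of $G^{-1}$ is the inverse Gram matrix of $z_{k+1},\dots,z_d$ after projecting out $z_1,\dots,z_k$. Given $z_1,\dots,z_k$, these projections form a square standard Gaussian matrix. On $\mathcal E$, the other diagonal entries of $G^{-1}$ sum to at least $(1-\delta)xT$. Hence
$$\mathbb E[q\mid z_1,\dots,z_k]\le2e^{-2(1-\delta)Hx}\,N_{d-k}(s)/N_d(s).\tag{4}$$

To bound the ratio, split off the first column $z$ of a $u\times u$ Gaussian matrix. Block inversion gives
$$m_1=\|Z'^{-1}\|_F^2+\big(1+\|Z'^{-\top}\xi\|^2\big)/\|z\|^2,$$
where $Z'$ and $\xi$ are standard Gaussian of dimension $u-1$, and $Z',\xi,z$ are independent. By Jensen's inequality and Lemma 5, uniformly for $\delta d<u\le d$,
$$\ln\frac{N_{u-1}(s)}{N_u(s)}\le\frac{s\,(1+\mathbb E_{Q_{u-1,s}}m_1)}{2(u-2)}\le(1+\delta)\frac{2H}d\Big(\frac ud\Big)^{-1/3}.$$
If $x\le1-\delta$, the sum over $d-k<u\le d$ is at most
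$$3(1+\delta)H\big(1-(1-x)^{2/3}\big)\le(1+\delta)H(2x+x^2).$$
The last step holds because $3(1-(1-x)^{2/3})=2x+\cdots$ has nonnegative Taylor coefficients summing to 3. With (4), this gives (b). If $x>1-\delta$, use the pointwise bound $q\le2e^{(1+3\delta)H}\le F_k$. ∎

We now use $f$ to weight subsets of the given columns. Assume $H\le(1-\epsilon)d\ell$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every fixed $A$. Put
$$v_i=\frac{x_i}{\|x_i\|},\qquad M=n^{\delta/2},\qquad\beta_i=c\min(\|x_i\|^2/d,\,M),\qquad\zeta=d\,n^{-0.49},$$
where $c=1+O(e^{-M/4})$ is chosen so that $\mathbb E\beta_i=1$. The $\beta_i$ are independent of the directions and are at most $2M$.

**Lemma 7.** *Let $|I|\le2$. Let $\psi(v_S)$ be a function of $d$ directions, symmetric in those outside $I$, with $|\psi|\le1$ wherever $f>0$. Define*
$$U_I(\psi)=\binom{n-|I|}{d-|I|}^{-1}\sum_{S\supseteq I}f(v_S)\,\psi(v_S)\prod_{j\in S\setminus I}\beta_j.$$
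*Then w.o.p., with a failure bound uniform in $I$ and $\psi$,*
$$\big|U_I(\psi)-\mathbb E[f\psi\mid v_I]\big|\le\zeta.$$

**Proof** Condition on $v_I$, and let $Y_S$ be the summand minus its mean. Fix an even $r$. The $r$th central moment of $U_I$ is the average of $\mathbb E\prod_{h=1}^rY_{S_h}$ over independent uniform $d$-sets $S_1,\dots,S_r\supseteq I$.

Let $k_h$ count the elements of $S_h\setminus I$ that occur in earlier sets. The expectation vanishes if some $S_h\setminus I$ is disjoint from all the others. Otherwise $\sum_hk_h\ge r/2$, since an element occurring $m\ge2$ times contributes $m-1\ge m/2$.

Integrate out the new columns of $S_r$, then those of $S_{r-1}$, and so on. By Lemma 6(b), $\mathbb E\prod_h|Y_{S_h}|\le\prod_hW_{k_h}$, where
$$W_k=2F_{k+2}(2M)^k\le n^{14\delta}\exp\!\big(k\ell\,[(1-\epsilon)k/d+7\delta]\big).$$
Given the earlier sets, the probability that $k_h=k$ is at most $p_k=(3rd/k)^ke^{-k\ell}$, with $p_0=1$.

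Put $\theta=n^{1-9\delta}/d^2\ge1$. For large $d$,
$$n^{-14\delta}\,p_kW_k\,\theta^{\min(k,r)}\le\begin{cases}(3rn^{-\delta})^k,&0\le k\le\delta d,\\ n^re^{-\delta^2d\ell},&\delta d<k\le d.\end{cases}$$
These bounds sum to $1+o(1)$. Every nonvanishing term has $\sum_h\min(k_h,r)\ge r/2$, so the central moment is at most
$$\theta^{-r/2}(2n^{14\delta})^r\le(2d\,n^{-0.499})^r.$$
Apply Markov's inequality with $r$ arbitrarily large. ∎

### 4.3 Proof of Theorem 3

We prove two statements for the sequences of Section 4.2.

* **(L)** If $T\le(1-\epsilon)\tau$, then w.o.p. $\rho_{\rm all}\ge(1-\epsilon)T$.
* **(U)** If $T\ge(1+\epsilon)\tau$, then w.o.p. $\rho_{\rm unb}\le(1+\epsilon)T$.

They imply the theorem with $3\epsilon$ in place of $\epsilon$. Otherwise there would be counterexamples with $C\to\infty$, and along a subsequence $\tau$ would either diverge or stay bounded. In the first case take $T=(1\pm\epsilon)\tau$. In the second, the lower bound is trivial, and we take $T=C^{1/3}$ in (U).

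Note that $H=d\ell\,(\tau/T)^2$. We also use the standard Gaussian singular value bound, by which $\|XX^\top/n-I\|\le\zeta$ w.o.p.

**The lower bound.** In case (L) we have $H\ge(1+\epsilon)d\ell$. For each $S$, Markov's inequality gives
$$\Pr\big(\|X_S^{-1}\|_F^2\le T\big)\le e^{sT/2}N_d(s)=e^{-(1+o(1))H}.$$
There are at most $e^{d(\ell+1)}$ sets. So w.o.p. all of them satisfy $\|X_S^{-1}X\|_F^2\ge(1-\zeta)nT$, and Proposition 4 gives (L).

**The distribution.** In case (U) we have $H\le(1-\epsilon)d\ell$, so Lemma 7 applies. Define
$$p(S)=\binom nd^{-1}f(v_S)\prod_{i\in S}\beta_i,\qquad P_0=p\Big/\sum_Sp(S).$$
By Lemma 7, the normalizer is within $\zeta$ of 1. We use only polynomially many events below, and each holds w.o.p. In particular, we may assume $\beta_i=c\|x_i\|^2/d$ for all $i$.

**Its loss.** Subtracting $X^\top w^*$ from $y$, we may assume $Xy=0$. Then $L(w^*)=\|y\|^2$ and
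$$L(w^*(S))\le\|y\|^2+(1+\zeta)n\|w^*(S)\|^2.$$
Expanding $\|w^*(S)\|^2=y_S^\top(X_S^\top X_S)^{-1}y_S$ gives
$$\frac nc\sum_Sp(S)\|w^*(S)\|^2=\sum_iU_{\{i\}}(\Gamma^{ii})\,y_i^2+\frac{d-1}{n-1}\sum_{i\ne j}\sqrt{\beta_i\beta_j}\;U_{\{i,j\}}(\Gamma^{ij})\,y_iy_j.\tag{5}$$
Rotation invariance gives $\mathbb E[f\mid v_i]=1$. So the first term is at most $(1+\zeta)T'\|y\|^2$. We show that the second is $o(T)\|y\|^2$, uniformly in $y$.

Define $\kappa(v_1,v_2)=\mathbb E[f\,\Gamma^{12}\mid v_1,v_2]$. Since $|\Gamma^{ij}|\le T'$ where $f>0$, replacing $U_{\{i,j\}}(\Gamma^{ij})$ by $\kappa(v_i,v_j)$ changes (5) by at most $2MdT'\zeta\|y\|^2=o(T)\|y\|^2$.

The kernel $\kappa$ is rotation invariant. By the Funk–Hecke formula [1], its eigenvalue on spherical harmonics of degree $m$ is
$$\kappa_m=\mathbb E[f\,\Gamma^{12}C_m(\Gamma_{12})].$$
Here $C_m$ is the Gegenbauer polynomial with $C_m(1)=1$. It has the Laplace representation [1]
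$$C_m(r)=\mathbb E\big(r+\mathrm i\sqrt{1-r^2}\,\xi\big)^m,$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. There are three cases.

* For even $m$, changing the sign of $v_1$ shows that $\kappa_m=0$.
* For $m\ge3$, the number raised to the power $m$ has modulus at most one, so $|C_m(r)|\le\mathbb E(r^2+\xi^2)^{3/2}$. Lemma 6(a) then gives $|\kappa_m|=O(Td^{-1.2})$, uniformly in $m$.
* The degree one part of $\kappa$ is $d\kappa_1\langle v,v'\rangle$, with $|\kappa_1|\le2T'd^{-0.4}$. Since $Xy=0$, we have $\sum_i\sqrt{\beta_i}\,y_iv_i=0$. So this part contributes $-\frac{d-1}{n-1}d\kappa_1\sum_i\beta_iy_i^2=o(1)\|y\|^2$ to (5).

What remains is $\frac{d-1}{n-1}y^\top Ky$, where $K_{ii}=0$ and, for $i\ne j$,
$$K_{ij}=h(x_i,x_j):=\sqrt{\beta_i\beta_j}\,\big(\kappa(v_i,v_j)-d\kappa_1\langle v_i,v_j\rangle\big).$$
We have $|h|\le2MT'(F_2+2d^{0.6})\le n^{0.1}$. Since $\mathbb E\beta_i=1$, the integral operator $\mathsf h$ of $h$ on Gaussian $L^2$ has norm $O(Td^{-1.2})$.

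Put $h_i=h(x_i,\cdot)$. By Hoeffding's inequality, w.o.p.
$$|(K^2)_{ij}/n-\langle h_i,h_j\rangle|\le n^{-0.29}\qquad\text{for all }i,j.$$
The matrix $(\langle h_i,h_j\rangle/n)$ has the same norm as the operator $\frac1n\sum_ih_i\otimes h_i$. The mean of this operator is $\mathsf h^2$, and its expected Hilbert–Schmidt distance from the mean is at most $n^{-0.3}$. By bounded differences, that distance is w.o.p. at most $n^{-0.29}$. Therefore
$$\frac dn\|K\|\le d\,\big(\|\mathsf h\|+2n^{-0.14}\big)=o(T).$$
We conclude that $\rho(P_0)\le(1+o(1))T'$.

**Its bias.** The vector $v_i^S=\|x_i\|x_i^S$ depends only on the directions. It satisfies $\langle v_i^S,v_i\rangle=1$, and $\|v_i^S\|^2=\Gamma^{ii}\le\sqrt d$ where $f>0$. Invariance under the orthogonal maps fixing $v_i$ gives $\mathbb E[f\,v_i^S\mid v_i]=v_i$. Applying Lemma 7 to each coordinate,
$$\Big\|\sum_{S\ni i}p(S)\,x_i^S-\frac cnx_i\Big\|\le\frac cn\,d^{3/4}\zeta\,\|x_i\|.$$
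Now pass to $(XX^\top)^{-1/2}X$, which multiplies dual vectors by $(XX^\top)^{1/2}$. The bias hypothesis of Lemma 1 holds with $\eta=O(d^{3/4}\zeta)$.

Take $\gamma=d^{-3/2}/20$. The change of coordinates alters cosines by $O(\zeta)=o(\gamma)$, so every weak pair has $|\langle v_i,v_j\rangle|\le2\gamma$. Given $v_i$, this has probability at most $2\gamma\sqrt d$. The new squared column lengths are at most $2d\beta_j/n$. By Hoeffding's inequality, their sum over the weak partners of any $i$ is w.o.p. at most $4\gamma d^{3/2}+o(1)\le1/4$.

Lemma 1 now gives an exactly unbiased distribution. Its factor exceeds $\rho(P_0)$ by at most
$$O(d^{21/4}\zeta)=O(d^{25/4}n^{-0.49}).$$
This is $o(\tau)$, because $n\ge d^{12}$ implies $d^{23/4}\sqrt\ell=o(n^{0.49})$. This proves (U). ∎

## 5 Algorithm for two-stage sampling

The optimal unbiased distribution solves a semidefinite program in the $\binom nd$ variables $P(S)$. Unbiasedness is a system of linear equations, and $\rho(P)\le\rho$ is an inequality between quadratic forms in $y$. By Lemma 2, we can solve this program in a smaller dimension $u$, where it has size $n^{O(u)}$. This also removes the requirement $n\ge d^{12}$.

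> **Two-stage sampling**
>
> **Input:** $X\in\mathbb R^{d\times n}$ and $u\in\{1,\dots,d\}$.
>
> 1. Draw a volume sample of size $d$, and keep a uniformly random subset $B$ of size $d-u$.
> 2. Find an unbiased distribution $P_B$ of least factor for $X/B$.
> 3. Draw $J\sim P_B$ and return $S=B\cup J$.

Only the $d$ labels in $S$ are read.

**Theorem 8.** *For every $X$ in general position, two-stage sampling is unbiased and has factor at most $d+1$. There is an absolute constant $C$ such that, if $X$ is Gaussian, $n\ge2d$, $C\le u\le d$ and $u^{12}\le n-d$, then with probability at least $1-n^{-2}$ its factor is at most*
$$C\Big(\frac du+\frac d{\sqrt{u\ln n}}\Big).$$
*In particular, $u=\lfloor d^{1/12}\rfloor$ gives $\rho_{\rm unb}(X)=O(d^{23/24})$ for every $n\ge2d$.*

**Proof** By (F2), $B$ has law $\pi$ with $k=d-u$. The first statement follows from Lemma 2, because $\rho(P_B)\le u+1$.

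Fix $B$ and let $X$ be Gaussian. Orthogonal maps of the coordinates outside $B$ preserve the law of $X$ and fix $\Pi_{BB}$. So the row space of $X/B$ is uniformly distributed and independent of $\Pi_{BB}$. Thus Theorem 3 applies to $X/B$, which has $u$ rows and at least $\max(u^{12},n/2)$ columns.

Call $B$ *bad* if $\rho(P_B)>\rho_0:=C'(1+\sqrt{u/\ln n})$. For a suitable absolute constant $C'$, this has probability at most $n^{-5}$, independently of $\Pi_{BB}$.

With $r=y-X^\top w^*$, we have
$$L(w_B)=L(w^*)+r_B^\top\Pi_{BB}^{-1}r_B\le(1+\operatorname{tr}\Pi_{BB}^{-1})\,L(w^*).$$
By Lemma 2, the factor is therefore at most
$$\frac{d+1}{u+1}\rho_0+(u+1)\sum_{B\text{ bad}}\pi(B)\,(1+\operatorname{tr}\Pi_{BB}^{-1}).\tag{6}$$
The product $\det\Pi_{BB}\cdot\operatorname{tr}\Pi_{BB}^{-1}$ is the sum of the principal minors of $\Pi_{BB}$ of order $k-1$. Hence
$$\sum_B\pi(B)\operatorname{tr}\Pi_{BB}^{-1}=(n-k+1)\binom d{k-1}\Big/\binom dk\le nd.$$
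By independence, the second term of (6) has expectation at most $(u+1)(1+nd)n^{-5}\le n^{-2}$. So it is at most 1 with probability at least $1-n^{-2}$. ∎

## 6 Conclusions

For Gaussian designs with $n\ge d^{12}$, we determined the best loss factor obtainable from $d$ labels, including its leading constant whenever it diverges. It is roughly the square root of the factor paid by volume sampling. To leading order, exact unbiasedness costs nothing and adaptivity gains nothing.

Two gaps remain. The exponent 12 was not optimized, and we expect the order $\sqrt{d/\ln(n/d)}$ to persist down to $n=2d$, where we have proved only $O(d^{23/24})$. The optimal distribution also comes from an exponentially large program. With programs of polynomial size, Theorem 8 gives factor $cd$ for any fixed $c>0$ and all large $d$. We do not know whether polynomial time suffices for factor $d^{1-c}$.
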